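\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,mathtools,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\negl}{O(n^{-\infty})}

\title[Shallow networks on polytopes]{Sharp Rates of Shallow $\mathrm{ReLU}^k$ Approximation for the Poisson Problem on Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Shallow neural networks, polytopes, edge and vertex singularities, weighted regularity, nonlinear $n$-term approximation}
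\subjclass[2020]{41A25, 41A46, 35J25, 65N15}

\begin{document}
\begin{abstract}
Let $u$ solve the Dirichlet problem for the Poisson equation with a smooth source on a Lipschitz polytope $\Omega\subset\R^d$, $d\ge3$. We study the best $H^1$ error of shallow $\mathrm{ReLU}^k$ networks with $n$ neurons and unrestricted weights. The error is at most $n^{-\Gamma+o(1)}$, where $\Gamma$ is given explicitly by the tangent cones of $\Omega$. We always have $\Gamma>1/4$, and $1/4$ is the best exponent valid for all polytopes, in every dimension and for every $k$. A re-entrant face of codimension $c$ and singular exponent $\lambda$ limits the exponent to
\[
\frac{\lambda+c/2-1}{c-1}.
\]
The bounds match for the Fichera corner and for every convex polytope with convex cavities. On convex polytopes the ReLU exponent is exactly $1$ in every dimension. We also treat the weighted regularity classes that contain the solutions. There a convex face replaces the denominator $c-1$ by $1+(c-2)/(2k)$, and this fractional value is sharp. The upper bounds come from a ridge expansion along flags of faces. The lower bounds combine an a priori estimate for arbitrary weights with an inequality for exponential sums on a half-space.
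\end{abstract}
\maketitle

\section{Introduction and main result}

The deep Ritz and finite neuron methods \cite{EYu,Xu} search for the solution of an elliptic equation among neural networks. Whatever the loss function and the optimizer, their error is at least the distance from the solution to the network class. On a polytope the solution is singular along edges and vertices even when the data are smooth. Finite element methods respond by refining the mesh locally. A shallow network has no such device, since every neuron breaks along a whole hyperplane.

Wang \cite{Wang} determined the $H^m$ exponent of shallow $\mathrm{ReLU}^k$ networks on the critical Besov classes $B^{k+d/p}_{p,q}$, $p<1$, and found that it exceeds the exponent of finite elements of degree $k$. That paper is motivated by corner and edge singularities, and it cautions that they need not belong to these classes. Indeed, the classes embed in the variation space \cite{LiWang}, whose elements are Lipschitz, while the gradient of a solution is typically unbounded at a re-entrant edge. Sobolev theory \cite{LMX,MSX} does apply. It gives the rate $n^{-(s-1)/d}$ in $H^1$ for $u\in H^s$, and a re-entrant edge forces $s<2$.

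This paper treats the solutions themselves, in all dimensions $d\ge3$. We show that their exponent does not deteriorate with the dimension, and we identify the geometric quantities that govern it.

\subsection{Notation and statement of the main result}

Fix an integer $k\ge1$ and put
\[
\Sigma_n=\Big\{\sum_{i=1}^n a_i(w_i\cdot x-b_i)_+^k:\ a_i,b_i\in\R,\ w_i\in\R^d\Big\},
\qquad
\sigma_n(u)=\inf_{g\in\Sigma_n}\|u-g\|_{H^1(\Omega)}.
\]
A \emph{polytope} is a bounded Lipschitz domain $\Omega\subset\R^d$ whose closure is a finite union of simplices. We consider the weak solution of
\begin{equation}\label{eq:pde}
-\Delta u=f\in C^\infty(\overline\Omega),\qquad u\in H^1_0(\Omega).
\end{equation}

Near $p\in\overline\Omega$ the polytope coincides with $p+T$ for an open cone $T$. Write $T=K\times E^\perp$, where $E^\perp$ is the largest subspace whose translations preserve $T$, and $K\subset E$. We call $K$ the \emph{transversal cone} at $p$ and set $c_K=\dim E$. If $c_K\le1$, then $T$ is the whole space or a half-space, and $p$ is \emph{regular}. Otherwise $K$ is a \emph{singular cone}. There are finitely many singular cones. For $d=3$, edges have $c_K=2$ and vertices have $c_K=3$.

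The singular exponent $\lambda_K>0$ is defined by requiring that $\lambda_K(\lambda_K+c_K-2)$ be the first Dirichlet eigenvalue of the spherical section $K\cap\{|x|=1\}$.

\begin{definition}[Types of cones]
A cone $K\subset E$ is \emph{pointed} if $\nu\cdot x\ge|x|$ on $K$ for some $\nu\in E$. It is \emph{re-entrant} if $E\setminus K$ is pointed. It is \emph{wide} if $K\cup\{0\}$ contains a closed half of a linear hyperplane of $E$.
\end{definition}

All singular cones of a convex polytope are pointed. Every re-entrant cone is wide. Comparison with a half-space gives $\lambda_K>1$ for pointed cones and $\lambda_K<1$ for re-entrant ones. For a family $\mu=(\mu_K)$ of positive numbers indexed by the singular cones, set
\begin{equation}\label{eq:Gamma}
\beta_K=\begin{cases}1+\dfrac{c_K-2}{2k},&K\text{ pointed},\\[1ex] c_K-1,&\text{otherwise},\end{cases}
\qquad
\Gamma_\mu=\min\Big\{k,\ \min_K\frac{\mu_K+c_K/2-1}{\beta_K}\Big\}.
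\end{equation}
Let $\Gamma(\Omega)$ be the value of $\Gamma_\mu$ for $\mu_K=\min\{\lambda_K,2\}$.

\begin{theorem}[Rates for the Poisson problem]\label{thm:main}
Let $\Omega\subset\R^d$ be a polytope, $d\ge3$, and let $u$ solve \eqref{eq:pde}. For every $\eps>0$ the following hold, with constants independent of $n$.
\begin{enumerate}[label=(\roman*)]
\item $\sigma_n(u)\lesssim n^{-\Gamma(\Omega)+\eps}$.
\item If $K$ is a re-entrant singular cone and $f\ge0$, $f\not\equiv0$, then
\[
\sigma_n(u)\gtrsim n^{-\frac{\lambda_K+c_K/2-1}{c_K-1}-\eps}.
\]
The same bound holds for all $f$ outside a proper linear subspace of $C^\infty(\overline\Omega)$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Sharp exponents]\label{cor:main}
Let $d\ge3$.
\begin{enumerate}[label=(\roman*)]
\item For every polytope and every $k$, $\sigma_n(u)=O(n^{-1/4})$. For each $d$ and $k$, the number $1/4$ cannot be increased, even for $f=1$.
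\item If $\Omega$ is convex, $k=1$, and $f\not\equiv0$, then $\sigma_n(u)=n^{-1+o(1)}$.
\item Suppose that every singular cone is pointed or re-entrant, and that at least one is re-entrant. If $f\ge0$, $f\not\equiv0$, then for every $k$
\[
\sigma_n(u)=n^{-\Gamma+o(1)},\qquad
\Gamma=\min_{K\text{ re-entrant}}\frac{\lambda_K+c_K/2-1}{c_K-1}.
\]
The same conclusion holds for the Fichera corner $(-1,1)^3\setminus[0,1]^3$.
\end{enumerate}
\end{corollary}

Part (iii) covers every convex polytope from whose interior finitely many disjoint closed convex polytopes have been removed. At the Fichera vertex the numerical value is $\lambda\approx0.45$ \cite{SVW}, so the exponent is about $0.48$ for every $k$.

The upper bound uses only that $u$ belongs to a weighted class $\mathcal K_\mu$, introduced in Definition~\ref{def:class}. Its elements vanish to order $\mu_K$ at a face with cone $K$ and are smooth along that face. This is a supremum-norm version, in any dimension, of the anisotropic weighted spaces used on polyhedra \cite{BNZ,CDN}. On this class both values of $\beta_K$ are sharp.

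\begin{theorem}[Rates on the weighted class]\label{thm:class}
Every $u\in\mathcal K_\mu$ satisfies $\sigma_n(u)=O(n^{-\Gamma_\mu+\eps})$ for all $\eps>0$. If the minimum in \eqref{eq:Gamma} is attained at $k$, at a pointed cone, or at a wide cone, then no number larger than $\Gamma_\mu$ has this property.

This condition holds for all convex polytopes and all $\mu$. It also holds for $\mu_K=\min\{\lambda_K,2\}$ on every three-dimensional polytope with $\Gamma(\Omega)<3/4$, in particular whenever some dihedral angle exceeds $4\pi/3$.
\end{theorem}

\paragraph{Comparison with adaptive finite elements.}
Elements of degree $k$ on shape-regular meshes are limited to the exponent $k/d$ in $H^1$ \cite{LXX}. For $d=3$, anisotropically graded meshes attain $k/3$ \cite{BNZ}. Hence ReLU networks have a larger exponent than linear elements on every polytope of dimension $d\ge4$. In three dimensions the outcome depends on the domain. They are ahead on convex polyhedra and on the Fichera corner. At a re-entrant vertex with $\lambda<1/6$, however, linear elements are ahead of shallow networks of every degree. These comparisons concern exponents of best approximation. The constants depend on $d$, $\Omega$, and $f$.

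\paragraph{Comparison with related shallow-network results.}
The quotient in Theorem~\ref{thm:main}(ii) is the counterpart, in the transversal space, of the angular exponent in \cite{Wang}. There the obstruction comes from a radial function centered at an interior point, through the theorem of Konovalov, Leviatan, and Maiorov \cite{KLM}. Oskolkov \cite{Osk} studied ridge approximation of individual functions on the disc. Our targets are not radial, and the error is measured on one side of the singular point only. The two values of $\beta_K$ show that the second difference changes the answer.

The influence of a convex boundary on weighted variation spaces is studied in \cite{DNPS,YS}. The Barron regularity of harmonic functions with ReLU-type boundary data is studied in \cite{VW}. Deep networks converge exponentially on weighted analytic classes with point and edge singularities \cite{MOPS}. Theorem~\ref{thm:main}(ii) shows how much is lost with one hidden layer.

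\paragraph{Contribution and proof structure.}
Section~\ref{sec:ul} proves the weighted regularity of $u$ and two discretization lemmas. Section~\ref{sec:up} builds the network one face of a flag at a time. The use of independent unbiased discretizations of ridge profiles is taken from \cite{Wang}. Section~\ref{sec:ll} controls networks with arbitrary weights and shows that a narrow network cannot concentrate at the tip of a cone. Section~\ref{sec:lp} deduces the lower bounds.

Throughout the proofs $A=n^\eps$, where $\eps>0$ is small and $n$ is large. The letter $C$ in an exponent denotes a number independent of $\eps$ and $n$, so losses of the form $A^C$ are harmless. Implicit constants may depend on $\eps$. A quantity is \emph{negligible}, written $\negl$, if it is $O(n^{-B})$ for every $B$. The Schwartz class is $\mathcal S$, and $B_r=B(0,r)$.

\section{Lemmas for the upper bound}\label{sec:ul}

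\subsection{Cells and weighted regularity}

Fix a smooth radial $\varphi\ge0$, supported in $1/2\le|z|\le2$ and equal to one near $|z|=1$, with $\sum_{t\in2^{\mathbb Z}}\varphi(z/t)=1$ for $z\ne0$.

Cover $\overline\Omega$ by finitely many balls $B(p,\delta_p)$, with $p\in\overline\Omega$ and $\delta_p\le1/12$, such that $\Omega$ coincides in $B(p,2\delta_p)$ with its tangent cone at $p$. Choose $0\le\zeta_p\in C_c^\infty(B_{\delta_p})$ with $\sum_p\zeta_p(x-p)=1$ on $\overline\Omega$. For each singular cone $K\subset E$, do the same in $E$ for the compact set $\overline K\cap\supp\varphi$, with $K$ in place of $\Omega$ and with $\sum_p\zeta_p(z-p)=\varphi(z)$ on $\overline K$. We call the points $p$ \emph{centers}. By adding finitely many centers we arrange the following.
\begin{itemize}
\item[(P)] For each singular cone $K$ there are a center $p_0$ of $\Omega$ with transversal cone $K$, and a center $p_1$ of $K$ lying in the open cone $K$, such that $\zeta_{p_0}$ and $\zeta_{p_1}$ equal one near $0$.
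\end{itemize}
The tangent cone of $K\times E^\perp$ at a point $p\in\overline K\setminus\{0\}$ is again a tangent cone of $\Omega$. It is invariant along $E^\perp$ and along $p$, so its transversal space is a proper subspace of $E$.

A \emph{cell} is a sequence $Q=(p_0;t_1,p_1;\dots;t_l,p_l)$, $l\ge0$, of the following kind. The point $p_0$ is a center of $\Omega$. For $1\le i\le l$, the transversal cone $K_i\subset E_i$ at $p_{i-1}$ is singular, $t_i\le2\delta_{p_{i-1}}$ is dyadic, and $p_i$ is a center of $K_i$. The last point $p_l$ is regular. Thus $l<d$, and only finitely many sequences of centers occur.

Write $\delta_i,c_i,\mu_i,\beta_i$ for the corresponding quantities. Let $P_i$ be the orthogonal projection onto $E_i$, and put $P_0=I$, $t_0=1$, $\rho_i=t_0\cdots t_i$. Define affine functions of $x$ by
\[
W_0=x-p_0,\qquad W_i=t_i^{-1}P_iW_{i-1}-p_i,\qquad z=\sum_{i<l}(P_i-P_{i+1})W_i+W_l.
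\]
The map $x\mapsto z$ stretches $E_i\ominus E_{i+1}$ by $1/\rho_i$ and $E_l$ by $1/\rho_l$. Each $W_i$ is an invertible affine function of $P_iz$ with bounded coefficients. Put
\[
Q_i=\{x:|W_j|<2\delta_j\text{ for }0\le j\le i\},\qquad Q_{-1}=\R^d.
\]
By induction on $i$, for $1\le i\le l$ and $x\in Q_{i-1}$,
\begin{equation}\label{eq:geom}
|W_i|\lesssim t_i^{-1},\qquad\text{and}\qquad x\in\Omega\iff p_i+W_i\in K_i .
\end{equation}
On $Q_l$ the variable $z$ is bounded, and $\Omega$ coincides with a half-space or the whole space. Every function $u$ on $\Omega$ splits as
\[
u=\sum_Qu_Q,\qquad u_Q=u\prod_{i=0}^l\zeta_{p_i}(W_i).
\]

\begin{definition}[Weighted class]\label{def:class}
The Fr\'echet space $\mathcal K_\mu$ consists of the $u\in C^\infty(\Omega)$ for which
\[
\|u\|_{\mu,J}=\sup_Q\ \prod_{i=1}^lt_i^{-\mu_i}\max_{|\gamma|\le J}\sup_\Omega|\partial_z^\gamma u_Q|<\infty\qquad\text{for all }J.
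\]
\end{definition}

The support of $u_Q$ has volume $O(\prod t_i^{c_i})$. Hence
\begin{equation}\label{eq:cellnorm}
\|u_Q\|_{H^1(\Omega)}\lesssim\|u\|_{\mu,1}\,w_Q,\qquad w_Q=\prod_{i=1}^lt_i^{\mu_i+c_i/2-1}.
\end{equation}
In particular, $\mathcal K_\mu$ embeds continuously in $H^1(\Omega)$.

\begin{lemma}[Decay of tangential derivatives]\label{lem:decay}
Let $K\subset E$ be a singular cone, $P$ the projection onto $E$, $T=K\times E^\perp$, and $0<\mu<\min\{\lambda_K,2\}$. Suppose that $v\in H^1(T\cap B_{2\delta})$ vanishes on $\partial T$ and that $\|v\|_\infty+\|\Delta v\|_{C^J}\le1$. Then every derivative $\partial^\gamma v$ along $E^\perp$ with $|\gamma|\le J$ belongs to $H^1(T\cap B_{3\delta/2})$, vanishes on $\partial T$, and satisfies $|\partial^\gamma v(x)|\lesssim|Px|^\mu$ there.
\end{lemma}

\begin{proof}
Translations along $E^\perp$ preserve $T$. Difference quotients and the Caccioppoli inequality therefore bound $v'=\partial^\gamma v$ in $H^1$ on smaller balls, and $v'=0$ on $\partial T$. The zero extension of $|v'|$ has Laplacian bounded below. Thus $|v'|\lesssim1$ on smaller balls.

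Let $c=c_K$ and $\Lambda=\mu(\mu+c-2)$. This number is below the first eigenvalue of the spherical section of $K$. Hence the problem $(-\Delta_S-\Lambda)\Psi=1$, with $\Psi=1$ on the boundary of the section, has a bounded solution $\Psi\ge1$. Write $x=(r\vartheta,x'')\in E\times E^\perp$, fix $x_0''$, and set
\[
b(x)=r^\mu\Psi(\vartheta)+|x''-x_0''|^2 .
\]
Then $b$ is locally in $H^1$, and $-\Delta b\ge r^{\mu-2}-2d\ge1$ for $r<r_0$, where $r_0$ is small and fixed. A fixed multiple of $b$ dominates $|v'|$ on the boundary of $T\cap\{r<r_0,\ |x''-x_0''|<r_0\}$. Apply the comparison principle and take $x''=x_0''$.
\end{proof}

\begin{proposition}[Weighted regularity]\label{prop:reg}
If $0<\mu_K<\min\{\lambda_K,2\}$ for all $K$, then the solution of \eqref{eq:pde} belongs to $\mathcal K_\mu$.
\end{proposition}

\begin{proof}
Fix a cell $Q$ and $x\in\supp u_Q$, and put $x_i=x-\rho_iW_i(x)$. Then $|x-x_i|\le\delta_i\rho_i$. Since $t_i\le2\delta_{i-1}$ and $\delta_i\le1/12$,
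\[
B(x_i,2\delta_i\rho_i)\subset B(x_{i-1},\tfrac32\delta_{i-1}\rho_{i-1}),\qquad
P_i(x_i-x_{i-1})=\rho_ip_i .
\]
Let $\partial^{\gamma_i}$ be a derivative along $E_i\ominus E_{i+1}$ for $i<l$, and along $E_l$ for $i=l$. Define
\[
v_0(y)=u(x_0+y),\qquad
v_i(y)=t_i^{-\mu_i}(\partial^{\gamma_{i-1}}v_{i-1})\Big(\frac{x_i-x_{i-1}}{\rho_{i-1}}+t_iy\Big),\quad |y|<2\delta_i .
\]
The domain of $v_i$ is the tangent cone at $p_i$, intersected with $B_{2\delta_i}$, and $v_i$ vanishes on the boundary of that cone.

We claim that $v_i$ and all derivatives of $\Delta v_i$ are bounded, uniformly in $Q$ and $x$. For $i=0$ this follows from the maximum principle. The step from $i-1$ to $i$ follows from Lemma~\ref{lem:decay} and $t_i^{2-\mu_i}\le1$.

The last cone is a half-space or the whole space, so classical estimates bound $\partial^{\gamma_l}v_l$ on $B_{\delta_l}$. Evaluating at $y=W_l(x)$ gives $|\partial_z^{\gamma_0}\cdots\partial_z^{\gamma_l}u(x)|\lesssim\prod t_i^{\mu_i}$. The cutoffs $\zeta_{p_i}(W_i)$ have bounded $z$-derivatives, and the result follows.
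\end{proof}

\subsection{Ridge expansions and splines}

In the next lemma the variable $X$ is unrestricted and does not enter the number of terms.

\begin{lemma}[Ridge expansion on a box]\label{lem:box}
Let $\psi$ range over a bounded set of real functions in $\mathcal S(\R\times\R^j)$. Let $1\le T_q\le n^C$ for $1\le q\le j$, and put $M=\prod_qT_q$. On the set $\{X\in\R,\ |Y_q|\le T_q\}$ we have, with a negligible error in $C^1$,
\[
\psi(X,Y)=\sum_\iota a_\iota F_\iota(s_\iota X+\theta_\iota\cdot Y).
\]
There are at most $A^CM$ terms, with $|a_\iota|\le1/M$ and $|s_\iota|,|\theta_\iota|\le A$. The $F_\iota$ are real, have spectrum in $[-2,2]$, and lie in a bounded subset of $\mathcal S(\R)$.
\end{lemma}

\begin{proof}
Split the frequency dual to $X$ dyadically, and write the full frequency as $(s\xi,\xi\theta)$. Fourier inversion gives
\[
\psi(X,Y)=\sum_{s\in2^{\mathbb Z}}\int_{\R^j}F_{s,\theta}(sX+\theta\cdot Y)\,d\theta,\qquad
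F_{s,\theta}(v)=\frac{s}{(2\pi)^{j+1}}\int\varphi(\xi)|\xi|^j\widehat\psi(s\xi,\xi\theta)e^{i\xi v}\,d\xi .
\]
Each Schwartz seminorm of $\partial_\theta^\gamma F_{s,\theta}$ is $O(s(1+s+|\theta|)^{-B})$ for every $B$. On the given set, each $\theta_q$-derivative of the integrand costs a factor $O(T_q)$. By Poisson summation, the rectangle rule with steps $(AT_q)^{-1}$ has negligible error. The terms with $|\theta|>A$ or $s\notin[2^{-A},A]$ have a negligible sum. The same holds after one differentiation in $(X,Y)$. There remain $O(A^{2j+1}M)$ terms, each with weight $A^{-j}/M$.
\end{proof}

\begin{lemma}[Random spline profiles]\label{lem:spline}
Let $F$ range over a bounded set of real functions in $\mathcal S(\R)$ with spectrum in $[-2,2]$, and let $1\le L\le n$. There is a random univariate network $\widetilde F$ with $O(AL)$ neurons such that $\|F-\widetilde F\|_{H^1(\R)}\lesssim L^{-k}$ and $\|F-\mathbb E\widetilde F\|_{H^1(\R)}=\negl$.
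\end{lemma}

\begin{proof}
Let $\mathsf B$ be the B-spline with $\widehat{\mathsf B}(\xi)=(2\sin(\xi/2)/\xi)^{k+1}$. It is a sum of $k+2$ neurons. Define $\widehat{F_1}(\xi)=\widehat F(\xi)/\widehat{\mathsf B}(\xi/L)$. For $\omega$ uniform on $[0,1]$ put
\[
F_\omega(v)=\sum_{j\in\mathbb Z}F_1\Big(\frac{j+\omega}L\Big)\mathsf B(Lv-j-\omega).
\]
Poisson summation gives $\widehat{F_\omega}(\xi)=\widehat{\mathsf B}(\xi/L)\sum_je^{-2\pi ij\omega}\widehat{F_1}(\xi-2\pi jL)$. The term $j=0$ is $\widehat F$, so $\mathbb EF_\omega=F$. On the support of a term with $j\ne0$ we have $|\widehat{\mathsf B}(\xi/L)|\lesssim(|j|L)^{-k-1}$. Hence $\|F-F_\omega\|_{H^1}^2\lesssim\sum_{j\ne0}(jL)^{-2k}\lesssim L^{-2k}$. The functions $F_1$ are bounded in $\mathcal S$, so keeping only the B-splines with $|j|\le AL$ makes a negligible change.
\end{proof}

\section{Proof of the upper bound}\label{sec:up}

Put $\kappa_K=1$ if $K$ is pointed, and $\kappa_K=c_K-1$ otherwise. In both cases
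\begin{equation}\label{eq:beta}
\beta_K=\kappa_K+\frac{c_K-1-\kappa_K}{2k}.
\end{equation}
For a cell $Q$ set $M_Q=\prod_{i=1}^lt_i^{-\kappa_i}$ and $N_Q=\prod_{i=1}^lt_i^{-\beta_i}$. Then $1/\rho_l\le M_Q\le N_Q$.

\begin{proposition}[Approximation of one cell]\label{prop:cell}
Let $u\in\mathcal K_\mu$ and $N_Q\le n$. There is a network $g_Q$ with at most $A^Cn$ neurons such that
\[
\|u_Q-g_Q\|_{H^1(\Omega)}\lesssim A^Cw_Q(N_Q/n)^k+\negl,
\]
uniformly in $Q$.
\end{proposition}

\begin{proof}
Let $v=u_Q\prod t_i^{-\mu_i}$. A \emph{ridge sum of order $M$} will mean a sum of at most $A^CM$ terms $aF(\ell)$, where $|a|\lesssim1/M$, the profiles $F$ are as in Lemma~\ref{lem:box}, and $\ell$ is an affine function of $z$ with coefficients at most $A^C$. We prove by descending induction, for $i=l,\dots,-1$, that
\begin{equation}\label{eq:ind}
v\text{ equals a ridge sum of order }\prod_{j>i}t_j^{-\kappa_j}\text{ on }\Omega\cap Q_i,
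\end{equation}
up to a negligible error in $C^1$. The factor with $j=0$ is one.

\textbf{Step 1: the innermost region.}
On $\Omega\cap Q_l$ we have $v=\psi(z)$, where $\psi$ is obtained by smooth extension from a half-space or the whole space and lies in a bounded subset of $C_c^\infty(\R^d)$. Lemma~\ref{lem:box} with $T_q\simeq1$ gives \eqref{eq:ind} for $i=l$.

\textbf{Step 2: passing an arbitrary face.}
Assume \eqref{eq:ind} for some $i\ge0$, and write $W=W_i$. Take $\chi\in C_c^\infty(B_{2\delta_i})$ on $E_i$, equal to one on $B_{\delta_i}$. Since $v=0$ for $|W|\ge\delta_i$, the ridge sum multiplied by $\chi(W)$ represents $v$ on $\Omega\cap Q_{i-1}$. We expand each product $F(\ell)\chi(W)$.

Let $W^*=O(1)$ be the value of $W$ at $P_iz=0$. Write $\ell=\xi\cdot(W-W^*)+Z$, where $\xi\in E_i$ and $Z$ is affine in $(I-P_i)z$. Then $|Z|\le A^C$ on $Q_{i-1}$. Choose a unit vector $e\in E_i$ with $\xi=|\xi|e$. Let $Y$ be the component of $W-W^*$ orthogonal to $e$. Multiply by a partition of unity $\chi_0(Z-j)$, $j\in\mathbb Z$, $|j|\lesssim A^C$. For each piece put
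\[
X=\begin{cases}\xi\cdot(W-W^*)+j,&|\xi|\ge1,\\ e\cdot(W-W^*),&|\xi|<1.\end{cases}
\]
As a function of $(X,Y,Z-j)$, the piece $F(\ell)\chi(W)\chi_0(Z-j)$ lies in a bounded subset of $\mathcal S$. The decay in $X$ comes from $F$ in the first case and from $\chi$ in the second. All these variables are affine in $z$ with coefficients at most $A^C$.

For $i\ge1$, the $c_i-1$ coordinates of $Y$ are $O(1/t_i)$ on $Q_{i-1}$, by \eqref{eq:geom}. Lemma~\ref{lem:box} therefore multiplies the order by $t_i^{-(c_i-1)}$. For $i=0$, the variable $Y$ is bounded on $\Omega$ and the order is unchanged. This completes the induction step unless $K_i$ is pointed.

\textbf{Step 3: passing a pointed face.}
Let $\nu\cdot y\ge|y|$ on $K_i$. Choose $\chi_1\in C_c^\infty(\R)$ with $\chi_1(\nu\cdot W)=1$ for $|W|\le\delta_i$. By \eqref{eq:geom}, on $\Omega\cap Q_{i-1}$,
\[
|p_i+W|\le\nu\cdot(p_i+W).
\]
Hence, on this set, $\chi_1(\nu\cdot W)$ is supported where $|W|\le R_0$, with $R_0$ fixed. Perform Step~2 only on the range $|W|\le R_0$. This leaves the order unchanged. After multiplication by $\chi_1(\nu\cdot W)$, the resulting sum represents $v$ on all of $\Omega\cap Q_{i-1}$.

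Each term is now $F(\ell)\chi_1(\nu\cdot W)$, a function of two variables. Apply Lemma~\ref{lem:box} with $X=\ell$ and $Y=\nu\cdot W=O(1/t_i)$. The order is multiplied by $1/t_i$. This proves \eqref{eq:ind}.

\textbf{Step 4: discretization of the profiles.}
We have represented $v$ on $\Omega$ by a ridge sum of order $M_Q$, with $|\nabla_x\ell|\le A^C/\rho_l$. Replace its profiles independently as in Lemma~\ref{lem:spline}, with $L=n/M_Q$. This uses at most $A^Cn$ neurons. For $F\in H^1(\R)$, Fubini's theorem and $\|F\|_\infty\lesssim\|F\|_{H^1}$ give
\[
\|F(\ell)\|_{H^1(\Omega)}^2\lesssim(1+|\nabla_x\ell|)\|F\|_{H^1(\R)}^2 .
\]
The bias is negligible and the variances add. Thus some realization has squared error
\[
\lesssim A^CM_Q^{-1}\rho_l^{-1}(M_Q/n)^{2k}+\negl .
\]
Multiply the network by $\prod t_i^{\mu_i}$. The resulting power of $t_i$ in the error is
\[
\mu_i+\frac{\kappa_i-1}2-k\kappa_i=\mu_i+\frac{c_i}2-1-k\beta_i,
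\]
by \eqref{eq:beta}. This is the assertion.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
If $u\in\mathcal K_\mu$, then $\sigma_n(u)=O(n^{-\Gamma_\mu+\eps})$ for every $\eps>0$.
\end{theorem}

\begin{proof}
By \eqref{eq:Gamma}, $w_Q\le N_Q^{-\Gamma_\mu}$ and $\Gamma_\mu\le k$. There are $O(j^d)$ cells with $N_Q\le2^j$. For each cell with $N_Q\le n$, Proposition~\ref{prop:cell} gives the error $O(A^Cn^{-\Gamma_\mu})$. By \eqref{eq:cellnorm}, the other cells have total norm $O(n^{-\Gamma_\mu}\log^dn)$, and we omit them. We obtain the error $O(A^Cn^{-\Gamma_\mu})$ with $A^Cn$ neurons. Since $\eps$ is arbitrary, the theorem follows.
\end{proof}

\section{Lemmas for the lower bounds}\label{sec:ll}

In this section networks are defined on $\R^c$, $c\ge2$. Their derivative of order $k+1$ has the form
\[
D^{k+1}g=\sum_i\mathsf M_i\,\mathcal H^{c-1}|_{\mathfrak h_i},
\]
with at most $n$ distinct hyperplanes $\mathfrak h_i$ and constant tensors $\mathsf M_i$. The manifold of hyperplanes is $(\mathbb S^{c-1}\times\R)/\pm$. In orthogonal coordinates $x=(x_1,y)$, consider the hyperplanes of the form $x_1=b_i+\theta_i\cdot y$. Then
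\begin{equation}\label{eq:chart}
\partial_1^{k+1}g=\sum_ia_i\,\delta(x_1-b_i-\theta_i\cdot y),\qquad
\mathsf M_i=a_i\frac{(1,-\theta_i)^{\otimes(k+1)}}{\sqrt{1+|\theta_i|^2}},
\end{equation}
with real $a_i$. Individual coefficients can be arbitrarily large, because nearby neurons may cancel. Their smooth averages cannot.

\begin{lemma}[A priori bound for arbitrary weights]\label{lem:tame}
Let $\mathcal O\subset B_R$ be open, $R\le n^C$, and fix $r_0>0$. Suppose that $g\in\Sigma_n$ and $\|g\|_{L^2(\mathcal O)}\le n^C$. There is $G\in\Sigma_n$ with $D^{k+1}G=D^{k+1}g$ on $\{x\in\mathcal O:\dist(x,\partial\mathcal O)>r_0\}$ whose tensors satisfy
\begin{equation}\label{eq:tame}
\Big|\sum_i\mathsf M_i\Psi(\mathfrak h_i)\Big|\lesssim n^C\|\Psi\|_{C^{k+1}}
\end{equation}
for every function $\Psi$ on the manifold of hyperplanes. The exponent does not depend on $r_0$.
\end{lemma}

\begin{proof}
We first prove that, for any $g\in\Sigma_n$ and any $\Psi$ supported on hyperplanes meeting $B_1$,
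\begin{equation}\label{eq:localtame}
\Big|\sum_i\mathsf M_i\Psi(\mathfrak h_i)\Big|\lesssim n^{3k+4}\|\Psi\|_{C^{k+1}}\|g\|_{L^2(B_{10})}.
\end{equation}
By a partition of unity and \eqref{eq:chart}, it suffices to bound $\sum_ia_i\Psi(q_i)$. Here $q_i=(b_i,\theta_i)$, the function $\Psi$ is supported in $\{|b|\le2,\ |\theta|\le1\}$, and $\|\Psi\|_{C^{k+1}}\le1$.

\textbf{Step 1: separating lines.}
Put $\pi_y(b,\theta)=b+\theta\cdot y$. For $q\ne0$, the set of $y\in B_1$ with $|\pi_yq|<t|q|$ has measure $O(t)$. Fix a unisolvent set in $B_1\subset\R^{c-1}$ for polynomials of degree $k$. In small fixed neighborhoods of its points we can choose $y_j$ such that, with $\pi_j=\pi_{y_j}$,
\[
|\pi_j(q_i-q_{i'})|\gtrsim n^{-2}|q_i-q_{i'}|\quad\text{for all }i,i',\qquad
\|g(\cdot,y_j)\|_{L^2(-8,8)}\lesssim\|g\|_{L^2(B_{10})}.
\]
By unisolvence, for each $m\le k$ the powers $\pi_j^m$ span the homogeneous polynomials of degree $m$ in $q$, with uniformly bounded coefficients.

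\textbf{Step 2: clusters.}
For $s=0,1,\dots$, join two points $q_i$ if their distance is at most $2^{-s}/n$. The components are the clusters of level $s$. They have diameter at most $2^{-s}$, and each cluster of positive level lies in a parent of level $s-1$. Discard the clusters of level zero that miss $\supp\Psi$, together with their descendants.

Choose a point $q_{\mathcal C}$ in each remaining cluster $\mathcal C$. Let $D_{\mathcal C}$ be the degree-$k$ Taylor polynomial of $\Psi$ at $q_{\mathcal C}$, minus that of the parent if there is one. Clusters are eventually singletons, so
\[
\Psi(q_i)=\sum_{\mathcal C\ni q_i}D_{\mathcal C}(q_i).
\]
At level $s$, Taylor's theorem gives $|\partial^\gamma D_{\mathcal C}(q_{\mathcal C})|\lesssim2^{-s(k+1-|\gamma|)}$. Expanding about $q_{\mathcal C}$, we obtain $D_{\mathcal C}=\sum_jp_{\mathcal C,j}\circ\pi_j$. The univariate polynomials satisfy $|p_{\mathcal C,j}^{(m)}|\lesssim2^{-s(k+1-m)}$ within distance $2^{-s}$ of $\pi_j\mathcal C$.

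By Step~1 there is a cutoff $\chi_{\mathcal C,j}$, supported in that neighborhood, which is one on $\pi_j\mathcal C$ and zero at all other points $\pi_jq_i$, with $|\chi_{\mathcal C,j}^{(m)}|\lesssim(n^32^s)^m$. Therefore
\[
\Big|\sum_{q_i\in\mathcal C}a_ip_{\mathcal C,j}(\pi_jq_i)\Big|
=\Big|\int g(x_1,y_j)(\chi_{\mathcal C,j}p_{\mathcal C,j})^{(k+1)}(x_1)\,dx_1\Big|
\lesssim n^{3k+3}2^{-s/2}\|g\|_{L^2(B_{10})}.
\]
Each level has at most $n$ clusters. Summation proves \eqref{eq:localtame}.

\textbf{Step 3: removal of the other neurons.}
Cover the indicated subset of $\mathcal O$ by $O(R^c)$ balls of radius $r_0/20$ centered in it. Let $\Xi_j$ be a smooth function that is one on the hyperplanes meeting the $j$th ball and is supported on those meeting its double. Define $G$ by multiplying each neuron of $g$ by the value, at its hyperplane, of
\[
1-\prod_j(1-\Xi_j)=\sum_j\Xi_j\prod_{j'<j}(1-\Xi_{j'}).
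\]
Apply a translated and rescaled \eqref{eq:localtame} to each summand. The cutoffs and the translations cost a fixed power of $R$.
\end{proof}

Taking $\Psi(\mathfrak h)=\int_{\mathfrak h}\psi$ shows that $|\langle D^{k+1}G,\psi\rangle|$ is at most $n^C$ times a fixed Schwartz seminorm of $\psi$.

The next lemma turns the number of neurons into an obstruction. It combines the translation argument of Borwein and Erd\'elyi \cite{BE06} with a trace identity. In one variable that identity is the classical endpoint formula for M\"untz--Legendre systems \cite{BE95}.

\begin{lemma}[Exponential sums on a half-space]\label{lem:exp}
Let $\phi(t',t)$ be a linear combination of $n$ exponentials on $\R^{\kappa-1}\times\R$ with real frequencies. Let $1\le\varrho\le\min\{R_1,T\}$, and put
\[
\mathcal N=[-\varrho,\varrho]^{\kappa-1}\times[0,\varrho],\qquad
\mathcal B=[-2R_1,2R_1]^{\kappa-1}\times[0,\infty).
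\]
If $3n(2\varrho)^\kappa\le R_1^{\kappa-1}T$, then
\[
|\phi(0)|^2\le\int_{\mathcal B\setminus\mathcal N}|\phi|^2e^{-t/T}\,dt'\,dt .
\]
\end{lemma}

\begin{proof}
Let $I=[0,R_1]^{\kappa-1}$. Give the span $\mathcal E$ of the exponentials the squared norm $\int_I\int_0^\infty|\cdot|^2e^{-t/T}$, and choose an orthonormal basis $(\phi_j)$. The operator $\partial_t$ preserves $\mathcal E$ and has purely imaginary eigenvalues. Hence
\[
\sum_j\int_I|\phi_j(t',0)|^2dt'
=-\sum_j\int_I\int_0^\infty\partial_t\big(|\phi_j|^2e^{-t/T}\big)
=\frac{\dim\mathcal E}T-2\operatorname{Re}\operatorname{tr}\partial_t\le\frac nT .
\]
Thus evaluation at some point $(t_0',0)$, $t_0'\in I$, has squared norm at most $n/(R_1^{\kappa-1}T)$. Apply this to translates of $\phi$, which also lie in $\mathcal E$. We obtain
\[
\sup_{\mathcal N}|\phi|^2\le\frac{3n}{R_1^{\kappa-1}T}\int_{\mathcal B}|\phi|^2e^{-t/T}
\le\frac12\sup_{\mathcal N}|\phi|^2+\frac12\int_{\mathcal B\setminus\mathcal N}|\phi|^2e^{-t/T}.\qedhere
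\]
\end{proof}

\paragraph{Concentration at the tip of a cone.}
Let $K\subset\R^c$ be an open cone and $1\le\kappa\le c-1$. In orthogonal coordinates $(x_1,y)$ put
\[
H=\{x_1=0,\ y_\kappa\ge0,\ y_j=0\text{ for }j>\kappa\},\qquad
H_\delta=\{x\ne0:\dist(x,H)\le\delta|x|\}.
\]
Assume that $H_{5\delta}\subset K$ for a small fixed $\delta$. Let
\begin{equation}\label{eq:R}
\beta=\kappa+\frac{c-1-\kappa}{2k},\qquad R^\beta\simeq A^{12c}n,\qquad K_R=K\cap B_R .
\end{equation}
Consider $g\in\Sigma_n$ and a smooth function $U$ on $K_R$ such that
\begin{equation}\label{eq:hyp}
\|g\|_{L^2(K_R)}\le n^C,\qquad
|D^jU(x)|\lesssim_jn^C|x|^{-j}\quad(x\in H_{4\delta},\ A\le|x|<R,\ j\ge0).
\end{equation}
Set $\eta=\|\nabla(g-U)\|_{L^2(K_R)}$. Let $G$ be given by Lemma~\ref{lem:tame} with $\mathcal O=K_R$, and let $a_i,b_i,\theta_i$ be its parameters in \eqref{eq:chart}. For real $\Phi_0$ in a bounded subset of $C_c^\infty(\R^c)$, define
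\[
\Phi(b,\theta)=\Phi_0(b/A^3,A\theta),\qquad
S(s,\xi)=\sum_ia_i\Phi(b_i,\theta_i)e^{-i(sb_i+\xi\cdot\theta_i)}.
\]
By \eqref{eq:tame},
\begin{equation}\label{eq:poly}
|S(s,\xi)|\lesssim n^C(1+|s|+|\xi|)^{k+1}.
\end{equation}
From now on a hat denotes the Fourier transform in $x_1$. For $\psi\in C_c^\infty(\R^c)$,
\begin{equation}\label{eq:pair}
\sum_ia_i\Phi(b_i,\theta_i)\int\psi(b_i+\theta_i\cdot y,y)\,dy
=\frac1{2\pi}\iint S(s,sy)\widehat\psi(-s,y)\,ds\,dy .
\end{equation}

\begin{proposition}[No concentration at the tip]\label{prop:tip}
Under these assumptions,
\[
\|S\|_{L^2(\mathcal W)}\lesssim A^C\eta+\negl,\qquad
\mathcal W=\{A^{-1}\le|s|\le A^3,\ |\xi|\le A^4\}.
\]
\end{proposition}

\begin{proof}
Since $S(-s,-\xi)=\overline{S(s,\xi)}$, we consider only $s>0$. Put $L=R^{(c-1-\kappa)/(2k)}$ and
\[
\mathcal V=\{(s,\xi):A^{-1}\le s\le A^4L,\ (0,\xi)\in H_\delta,\ A^5\le|\xi|/s\le R/4\}.
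\]

\textbf{Step 1: the error controls $S$ on $\mathcal V$.}
We claim that
\begin{equation}\label{eq:visible}
\int_{\mathcal V}|S|^2s^{-2k-c+1}\,ds\,d\xi\lesssim\eta^2+\negl .
\end{equation}
Truncate the full Fourier transform of $\Phi$ smoothly to $|s|\le A^{-2}$, $|\xi|\le A^2$. This gives $\Phi(q)=\int m(w)e^{iw\cdot q}dw$ up to an error that is negligible in $\mathcal S$, with $\|m\|_1\lesssim1$. Fix $(s,\xi)\in\mathcal V$ and put $y_0=\xi/s$. The substitution $w=(s-s',\xi-s'y)$, together with \eqref{eq:chart} and \eqref{eq:tame}, gives
\[
S(s,\xi)=\langle\partial_1^{k+1}G,\psi\rangle+\negl,\qquad
\psi(x_1,y)=\int m(s-s',\xi-s'y)e^{-is'x_1}(s')^{c-1}ds'.
\]
On the support of the integrand, $s'/s=1+O(1/A)$ and $|y-y_0|\lesssim|y_0|/A$. Each $s'$-derivative of the amplitude costs $O(A^3+|y|/A)=O(|y_0|/A)$. Integration by parts shows that $\psi$ is negligible, in every Schwartz seminorm, on $|x_1|\ge\delta|y_0|$.

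Choose $\chi$ equal to one on $H_{3\delta}\cap\{A^5/2\le|x|\le R/2\}$, supported in $H_{4\delta}\cap\{A^5/4\le|x|\le3R/4\}$, with $|D^j\chi|\lesssim|x|^{-j}$. Put $V=\chi\,\partial_1g$. The distribution $\partial_1^{k+1}G-\partial_1^kV$ is bounded by $n^C$ times a Schwartz seminorm. It vanishes in the interior of $\{\chi=1\}$. Its pairing with $\psi$ is therefore negligible, and on $\mathcal V$
\[
S=m*\widetilde S+\negl,\qquad \widetilde S(s,\xi)=(is)^k\widehat V(s,\xi/s).
\]
For every $j$, Plancherel's theorem gives
\[
\int_{s\ge1/(2A)}|\widetilde S|^2s^{-2k-c+1}ds\,d\xi
=\int_{s\ge1/(2A)}|\widehat V|^2ds\,dy
\lesssim\eta^2+A^{2j}\|\partial_1^j(\chi\,\partial_1U)\|_2^2 .
\]
The last term is $O(n^CA^{-8j})$ by \eqref{eq:hyp}. The weight changes by a bounded factor across the support of $m$, so Young's inequality proves \eqref{eq:visible}.

\textbf{Step 2: half-spaces from $\mathcal W$ into $\mathcal V$.}
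Set $\varrho=A^9$, $R_1=R/A^2$, and $T=LR_1$. By \eqref{eq:R}, the hypotheses of Lemma~\ref{lem:exp} hold for large $n$. Let $v_0\in[1,2]$, and let $v\in\R^{c-1}$ satisfy $v_\kappa=0$ and $|v|\le\delta/4$. For $(s_0,\xi_0)\in\mathcal W$ with $s_0>0$ put
\begin{equation}\label{eq:param}
s=s_0+tv_0/R_1,\qquad \xi=\xi_0+(t',t,0)+tv .
\end{equation}
As a function of $(t',t)$, $S(s,\xi)$ is a sum of at most $n$ exponentials. Lemma~\ref{lem:exp} and \eqref{eq:poly} give
\begin{equation}\label{eq:remez}
|S(s_0,\xi_0)|^2\le\int_{(\mathcal B\setminus\mathcal N)\cap\{t\le AT\}}|S(s,\xi)|^2\,dt'\,dt+\negl .
\end{equation}
All points in this integral lie in $\mathcal V$. Indeed, $r=|(t',t)|\ge A^9$ and $|\xi-(t',t,0)|\le\delta r/3$. Hence $(0,\xi)\in H_\delta$ and $|\xi|\simeq r$. Moreover $s\le A^3+2AL$, and
\[
A^6\lesssim\frac r{A^3+r/R_1}\lesssim\frac{|\xi|}s\lesssim\frac{R_1+t}{A^{-1}+t/R_1}\le\frac RA .
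\]

\textbf{Step 3: averaging over the half-spaces.}
Integrate \eqref{eq:remez} in $(s_0,\xi_0)$, and average uniformly in $(v_0,v)$. Then
\[
\int_{\mathcal W}|S|^2\lesssim\int_{\mathcal V}|S|^2\,\mathsf p\,ds\,d\xi+\negl .
\]
Here $\mathsf p(s,\xi)$ is the average measure of the set of $(t',t)\in\mathcal B$ for which \eqref{eq:param} holds with some admissible $(s_0,\xi_0)$. For fixed $(v_0,v)$, the relation $|t-\xi_\kappa|\le A^4$ determines $t$, and then $t'$, up to $O(A^4)$. So this set has measure at most $A^C$.

If $s\ge A^5$ and the set is nonempty, then $\xi_\kappa\simeq t\simeq sR_1$ and
\[
|s-\xi_\kappa v_0/R_1|\lesssim A^4,\qquad
|\xi_j-\xi_\kappa v_j|\lesssim\begin{cases}R_1,&j<\kappa,\\ A^4,&j>\kappa.\end{cases}
\]
The proportion of such $(v_0,v)$ is $O(A^Cs^{-(c-1)}R^{-(c-1-\kappa)})$. Consequently, on all of $\mathcal V$,
\[
\mathsf p(s,\xi)\,s^{2k+c-1}\lesssim A^C\big(1+L^{2k}R^{-(c-1-\kappa)}\big)\lesssim A^C .
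\]
Now \eqref{eq:visible} completes the proof.
\end{proof}

\section{Proof of the lower bounds and completion of the main theorem}\label{sec:lp}

Both lower bounds start from the same reduction. Let $K\subset E\cong\R^c$ be the transversal cone at $p$. Fix $r_1>0$ so that $\Omega$ is conical in $B(p,3r_1)$. Choose a dyadic $h$ such that $R=r_1/h$ satisfies \eqref{eq:R}.

Let $v$ be a bounded target, and let $g_0\in\Sigma_n$ satisfy $\|v-g_0\|_{H^1(\Omega)}\le1$. By Fubini's theorem, any small fixed ball about the origin of $E^\perp$ contains a point $x''$ such that the $H^1$ error on the slice $p+x''+K_{r_1}$ is $O(\|v-g_0\|_{H^1(\Omega)})$. For $\mu>0$ put
\begin{equation}\label{eq:slice}
U(x)=h^{-\mu}v(p+x''+hx),\qquad g(x)=h^{-\mu}g_0(p+x''+hx),\qquad x\in K_R .
\end{equation}
Then $g$ is a network on $\R^c$ with $n$ neurons, $\|g\|_{L^2(K_R)}\le n^C$, and
\[
\|v-g_0\|_{H^1(\Omega)}\gtrsim h^{\mu+c/2-1}\eta .
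\]
Therefore
\begin{equation}\label{eq:reduce}
\eta\gtrsim A^{-C}\quad\Longrightarrow\quad
\|v-g_0\|_{H^1(\Omega)}\gtrsim A^{-C}n^{-(\mu+c/2-1)/\beta}.
\end{equation}

\subsection{The solution at a re-entrant face}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Write $\lambda=\lambda_K\in(0,1)$. Let $\phi>0$ be the first eigenfunction of the spherical section of $K$. The section is connected, so the first eigenvalue is simple.

\textbf{Step 1: the leading term.}
Lemma~\ref{lem:decay} shows that $-\Delta_Eu=f+\Delta_{E^\perp}u$ is bounded near $p$. We use the classical separation of variables \cite{Kon}. The function $\mathsf v(t)=u(p+x''+e^{-t}\,\cdot)$ takes values in $L^2$ of the section, is bounded, and satisfies
\[
\mathsf v''-(c-2)\mathsf v'+\Delta_S\mathsf v=O(e^{-2t}).
\]
On the $j$th eigenspace the characteristic roots are $-\lambda_j$ and $\lambda_j+c-2$, where $\lambda=\lambda_1<\lambda_2\le\cdots$. Variation of constants gives, for $\lambda<\lambda'<\min\{\lambda_2,2\}$,
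\begin{equation}\label{eq:asym}
\mathsf v(t)=a(x'')e^{-\lambda t}\phi+O(e^{-\lambda't}),
\end{equation}
uniformly for small $x''$. The coefficient $a$ is continuous in $x''$ and linear in $f$.

If $f\ge0$ and $f\not\equiv0$, then $u$ is positive and dominates its harmonic replacement near $p$. By the boundary Harnack principle \cite{Anc}, that replacement is comparable near $p$ to $r^\lambda\phi$, where $r$ is the radial variable in $E$. Thus $a(0)>0$. In particular, $\{f:a(0)=0\}$ is a proper subspace. We assume from now on that $a(0)\ne0$.

\textbf{Step 2: a test function.}
Use \eqref{eq:slice} with $v=u$, $\mu=\lambda$, and $\kappa=\beta=c-1$, taking $x''$ in a ball on which $|a|\ge|a(0)|/2$. Interior estimates give $|D^ju|\lesssim\dist(\cdot,\partial\Omega)^{-j}$, which implies the bound on $U$ in \eqref{eq:hyp}.

Let $N>k$ be a large integer, to be chosen. The function $r^\lambda\phi$ is not a polynomial. Hence there are $|\gamma|=N$ and $\psi\in C_c^\infty(K)$ with $\langle\partial^\gamma(r^\lambda\phi),\psi\rangle\ne0$. By \eqref{eq:asym}, $|\langle\partial^\gamma U,\psi\rangle|\gtrsim1$ for large $n$. Take $r_0<\dist(\supp\psi,\partial K)$ in Lemma~\ref{lem:tame}. Then
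\begin{equation}\label{eq:signal}
1\lesssim\eta+|\langle\partial^\gamma G,\psi\rangle| .
\end{equation}

\textbf{Step 3: summation over directions.}
Split the neurons of $G$ by a smooth partition of unity on their unoriented normals, subordinate to $O(A^{c-1})$ caps of radius $1/A$. For each cap choose coordinates in which $e_1$ is its center. Since $K$ is re-entrant, it contains a fixed conic neighborhood of a closed half-space, apart from the origin. Every linear hyperplane has a closed half in that half-space. We can therefore choose the coordinates so that $H_{5\delta}\subset K$, with $\delta$ independent of the cap.

On a neuron with slope $\theta$, the operator $\partial^\gamma$ acts as $\mathsf q(\theta)\partial_1^N$ for a polynomial $\mathsf q$ with bounded coefficients. Let $\Phi$ be the product of $\mathsf q$, the partition function, and a cutoff in $b/A^3$ equal to one near zero. The last factor does not affect the hyperplanes in the cap that meet $\supp\psi$. By \eqref{eq:pair}, the cap contributes
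\[
\frac1{2\pi}\iint(is)^{N-k-1}S(s,sy)\widehat\psi(-s,y)\,ds\,dy
\]
to $\langle\partial^\gamma G,\psi\rangle$. By \eqref{eq:poly}, the range $|s|>A^3$ is negligible, and the range $|s|<1/A$ contributes $O(n^CA^{k-N})$. On the remaining range, Cauchy--Schwarz and Proposition~\ref{prop:tip} give $O(A^C\eta)+\negl$. None of the exponents $C$ depends on $N$.

Sum over the caps and choose $N$ large in terms of $\eps$. Then \eqref{eq:signal} becomes $1\lesssim A^C\eta+o(1)$. The result follows from \eqref{eq:reduce}.
\end{proof}

\subsection{The weighted class}

\begin{proposition}[Pointed and wide cones]\label{prop:class}
Let $K$ be a pointed or wide singular cone. If $\sigma_n(v)=O(n^{-\alpha})$ for every $v\in\mathcal K_\mu$, then $\alpha\le(\mu_K+c_K/2-1)/\beta_K$.
\end{proposition}

\begin{proof}
The closed sets $\{v:\sup_nn^\alpha\sigma_n(v)\le j\}$ cover $\mathcal K_\mu$. By Baire's theorem one of them has an interior point. Since $\Sigma_n-\Sigma_n\subset\Sigma_{2n}$, there is $J$ such that
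\begin{equation}\label{eq:baire}
\sigma_n(v)\lesssim\|v\|_{\mu,J}\,n^{-\alpha}\qquad(v\in\mathcal K_\mu,\ n\ge2).
\end{equation}

Take $\kappa=\kappa_K$, so that $\beta=\beta_K$. If $K$ is pointed, let $H$ be a ray in $K$. Otherwise let $H$ be the half-hyperplane in the definition of a wide cone. Since $K$ is open, $H_{5\delta}\subset K$ for small $\delta$.

Let $p_0,p_1$ be as in (P), and take $p=p_0$. Choose a real $0\ne\psi_0\in C_c^\infty(K)$ with small support near $p_1$. Choose a cutoff $\chi$ on $E^\perp$ with small support, equal to one near zero. Define
\[
U(x)=\psi_0(x)\cos(A^2x_1),\qquad v(p_0+x''+hx)=h^{\mu_K}\chi(x'')U(x).
\]
By (P), $v_Q=0$ except for the cell $Q=(p_0;h,p_1)$. Hence $\|v\|_{\mu,J}\lesssim A^{2J}$. In \eqref{eq:slice} take $\mu=\mu_K$ and a slice with $\chi(x'')=1$. The bound on $U$ in \eqref{eq:hyp} holds because $U$ has bounded support.

Let $\psi=\psi_0e^{iA^2x_1}$, and take $r_0<\dist(\supp\psi_0,\partial K)$. Then $|\langle\partial_1^{k+1}U,\psi\rangle|\simeq A^{2k+2}$, so
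\[
A^{2k+2}\lesssim A^{2k}\eta+|\langle\partial_1^{k+1}G,\psi\rangle| .
\]
Choose $\Phi_0=1$ near the origin. If the normal of $\mathfrak h$ makes an angle $\gtrsim1/A$ with $\pm e_1$, the phase of $\psi$ has gradient $\gtrsim A$ along $\mathfrak h$. Thus $(1-\Phi(\mathfrak h))\int_{\mathfrak h}\psi$ is negligible in $C^{k+1}$. By \eqref{eq:tame}, the last pairing equals \eqref{eq:pair} up to a negligible error. The function $\widehat\psi(-s,y)$ decays rapidly away from $s=-A^2$. So \eqref{eq:poly} and Proposition~\ref{prop:tip} bound the pairing by $O(A^C\eta)+\negl$.

It follows that $\eta\gtrsim A^{-C}$. Now \eqref{eq:reduce} and \eqref{eq:baire} give
\[
A^{-C}n^{-(\mu_K+c_K/2-1)/\beta_K}\lesssim A^{2J}n^{-\alpha}.
\]
Let $n\to\infty$ and then $\eps\to0$.
\end{proof}

We also need the usual saturation bound; compare \cite{SX}. If $v$ is smooth on a ball in $\Omega$ and is not a polynomial of degree at most $k$ there, then
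\begin{equation}\label{eq:sat}
\sigma_n(v)\gtrsim n^{-k}.
\end{equation}
Indeed, $|\partial_e^{k+1}v|$ is bounded below on a small cylinder parallel to some direction $e$. On each axial segment, $\partial_eg$ is a piecewise polynomial of degree $k-1$ with at most $n+1$ pieces. A piece of length $\ell$ contributes $\gtrsim\ell^{2k+1}$ to the squared error. Convexity and Fubini's theorem give \eqref{eq:sat}.

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Combine Proposition~\ref{prop:reg} with Theorem~\ref{thm:upper}, taking $\mu_K$ close to $\min\{\lambda_K,2\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
A pointed cone has $\lambda_K>1$ and $\beta_K\le c_K/2$. Its term in $\Gamma(\Omega)$ therefore exceeds $1$. A re-entrant cone has $\lambda_K<1$, so its term is less than $c_K/(2c_K-2)\le1$. Together with Theorem~\ref{thm:main} and \eqref{eq:sat}, this proves (ii) and the first assertion of (iii).

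The only other singular cones of the Fichera corner are products of a half-line with a sector of angle $3\pi/2$. They have $\lambda_K=5/3$ and contribute $13/12>1$. This completes (iii).

For (i), a cone with $c_K=2$ is a sector of angle less than $2\pi$, so its term exceeds $1/2$. For $c_K\ge3$ the term exceeds $(c_K-2)/(2c_K-2)\ge1/4$. Hence $\Gamma(\Omega)>1/4$.

Conversely, remove a thin closed tetrahedron from the interior of a three-dimensional cube, and take the product with $(0,1)^{d-3}$. The sharp tip of the tetrahedron gives a re-entrant cone with $c_K=3$. Points of $\mathbb S^2$ have zero capacity, so $\lambda_K\to0$ as the tip narrows to a ray. The exponent $(\lambda_K+1/2)/2$ in Theorem~\ref{thm:main}(ii) then tends to $1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
The upper bound is Theorem~\ref{thm:upper}. Sharpness follows from Proposition~\ref{prop:class}, or from \eqref{eq:sat} applied to a nonzero function in $C_c^\infty(\Omega)\subset\mathcal K_\mu$. A convex polytope has only pointed singular cones.

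Finally, let $d=3$, $\mu_K=\min\{\lambda_K,2\}$, and $\Gamma(\Omega)<3/4$. Let $K$ attain the minimum. If $c_K=2$, then $K$ contains a ray and is wide. If $c_K=3$, then $\lambda_K<1$. By the spherical Faber--Krahn inequality \cite{FH}, the section of $K$ has area greater than $2\pi$. It therefore contains two antipodal points $\pm e$. Since $\Omega$ is Lipschitz, $K$ is a strict epigraph in some direction $e'$, which cannot be parallel to $e$. Thus $K\cup\{0\}$ contains the half-plane $\R e+[0,\infty)e'$, and $K$ is wide. An edge with dihedral angle $\omega>4\pi/3$ contributes $\pi/\omega<3/4$, which proves the last assertion.
\end{proof}

\section*{Conclusion}

On polytopes, shallow networks approximate solutions of the Poisson problem with an energy-norm exponent bounded below independently of the dimension. The best universal value is $1/4$, and it is approached at re-entrant faces of codimension three. Resolving the scale $h$ at a re-entrant face of codimension $c$ takes about $h^{-(c-1)}$ neurons. For the weighted class, a convex face takes about $h^{-1-(c-2)/(2k)}$.

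We have not determined the factors $n^{o(1)}$. Nor have we determined the exponent of an individual solution when the minimum defining $\Gamma(\Omega)$ is attained only at cones that are not re-entrant, such as saddle vertices. In those cases Theorem~\ref{thm:main}(i) still applies. If a minimizing cone is pointed or wide, Theorem~\ref{thm:class} shows that any improvement must use more than membership in the weighted class.

\end{document}
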